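# Synthesizing Robustness to Sparse Diagonal Uncertainty by Nonlinear State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric $\nu$ measures robustness to $n$ scalar uncertainties whose gains are bounded in sum, but existing controller designs only optimize an upper bound on it. We study state-feedback synthesis for $\nu$ itself. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a linear controller within a factor $n^{1-\alpha}$ of the best linear one, for any $\alpha>0$. We then avoid this obstacle with a nonlinear controller. Suppose that the uncertainty outputs can be recovered from the state and that each channel has a polytope of admissible finite impulse responses. The controller is then constructed in polynomial time and, up to a prescribed maximal budget, comes arbitrarily close to the margin of admissible linear controllers that are told the individual gains in advance. This margin can exceed that of every fixed linear controller by a factor of order $n$. With unconstrained responses and signals measured in $\ell_1$, it is the exact optimum over all causal controllers. Our transient bound is exponential in a power of $n$, which we show to be unavoidable.

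## I. INTRODUCTION

This paper concerns the design of state feedback for a linear plant interconnected with $n$ scalar uncertainties. The structured singular value $\mu$ describes how large all of these may be at once [1]. In a large network, a few strong perturbations are often more plausible than many coordinated ones. For this reason, Kjellqvist and Doyle [2] introduced $\nu$, the reciprocal of the smallest sum of gains that can destabilize the loop.

Kjellson and Tegling [3] recently expressed $\nu$ as a maximal spectral radius and computed it with global solvers. One of their aims is to compare controllers, but they note that the exact value may not be useful within system level synthesis (SLS) [4]. The available design method is the D-Φ iteration of Li and Doyle [5]. It alternates heuristically between scalings and closed-loop responses, and it targets an upper bound that can exceed $\nu$ by a factor $n$ [2]. To our knowledge, how to design a controller for $\nu$ itself has remained open.

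Our first result is that the best linear design is NP-hard to approximate within $n^{1-\alpha}$ (Theorem 2). Our main result is that its margin can nevertheless be approached efficiently, and sometimes far exceeded, if linearity is dropped. A linear controller commits to one closed loop before the uncertainty budget is allocated, so it faces a min-max problem. We give a nonlinear controller that approaches the corresponding *max-min* value, up to a prescribed maximal budget (Theorem 5). It assumes exact state measurements that determine the uncertainty outputs. For polytopes of finite impulse responses, each channel solves at most one linear program per step, using only the scalings of the channels that it can affect.

We also compare with arbitrary causal controllers. For $\ell_1$ signals and unconstrained responses, none of them improves on the max-min value (Theorem 6). For $\ell_\infty$ signals, those obeying the same locality and horizon constraints improve on it by at most a factor independent of $n$ (Proposition 7). Given an achievable budget, a centralized variant for $\ell_\infty$ signals handles uncertainty outputs that the state does not determine (Theorem 8).

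That adaptation can enlarge stability margins is classical. Fu and Barmish [6] switch through a list of robust controllers, and [7] is a recent study of the need for nonlinear feedback. However, a list obtained by gridding all budget allocations is exponentially long. Closest to our algorithm are the work of Sokolov [8], who estimates unknown uncertainty norms for single-input, single-output plants, and the consistent-model methods of [9] and [10]. The latter uses distributed SLS for unknown constant parameters. From these works we take the principle of redesigning only when the data contradict the current design. Assigning different responses to disturbances of different sizes appears in [11]. We contribute a monotone update of the scalings, the polynomial bounds that follow from it, and the separation between linear and nonlinear $\nu$-synthesis.

## II. PRELIMINARIES

Consider the plant

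$$
x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad v(t)=Cx(t)+Du(t),\qquad x(0)=0, \tag{1}
$$

where $v(t),w(t)\in\mathbb R^n$ and $(A,B)$ is stabilizable. A *causal controller* $\mathbf K$ is any deterministic rule that computes $u(t)$ from $x(0),\dots,x(t)$. Except in Section IV-D, we assume that $E$ has full column rank, so that $w(t)$ is known at time $t+1$. This includes the case $E=I$ of [5]. Vector inequalities are elementwise, and $e_j$ is the $j$th standard basis vector.

Fix $p\in[1,\infty]$, and let $W_j(t)$ and $V_j(t)$ be the $\ell_p$ norms of $w_j$ and $v_j$ over the times $0,\dots,t$. Suppose that $w=\boldsymbol\Delta(v+\omega)+\omega'$, where $\omega,\omega'$ are disturbances and $\boldsymbol\Delta$ is a causal diagonal operator with $\ell_p$ gains at most $\delta_1,\dots,\delta_n$. Then, with $\eta=\max_j(\delta_j\|\omega_j\|_p+\|\omega'_j\|_p)$,

$$
W_j(t)\le\delta_jV_j(t)+\eta\qquad\text{for all }j,t. \tag{2}
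$$

We say that $\mathbf K$ *tolerates* $\delta\in\mathbb R^n_+$ *with gain* $\Gamma$ if, for every $\eta\ge0$, every closed-loop trajectory satisfying (2) has $\max_j\|w_j\|_p\le\Gamma\eta$, and has $\|x\|_p+\|u\|_p$ bounded by a fixed multiple of $\eta$. This covers time-varying and nonlinear uncertainty, and the controller is not told $\eta$. Define

$$
\nu_p(\mathbf K)=\frac1{\inf\{\mathbf 1^\top\delta:\ \mathbf K\text{ does not tolerate }\delta\}}.
$$

Following SLS, a *response* for channel $j$ is an absolutely summable sequence $\phi=(\phi_x(s),\phi_u(s))_{s\ge1}$ with

$$
\phi_x(1)=Ee_j,\qquad \phi_x(s+1)=A\phi_x(s)+B\phi_u(s).
$$

Let $\phi_v=C\phi_x+D\phi_u$ and $m(\phi)=\sum_s|\phi_v(s)|\in\mathbb R^n_+$. A controller may assign a response $\phi^{j,s}$ to each sample $w_j(s)$ once that sample is known, and apply

$$
u(t)=\sum_{s<t}\sum_{j}\phi^{j,s}_u(t-s)\,w_j(s). \tag{3}
$$

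By superposition, $x$ and $v$ are then given by the same formula with $\phi_x$ and $\phi_v$. A *linear controller* uses one fixed response $\phi^j$ per channel, as every stabilizing linear time-invariant state feedback does. Its magnitude matrix $M$ has columns $m(\phi^j)$.

With $\mathcal D=\{\gamma\ge0:\mathbf 1^\top\gamma=1\}$, the following known result shows that $\nu_\infty$ and $\nu_1$ both extend the metric of [2].

**Theorem 1** ([1]; [5], Lemmas 1.1 and 1.2; [3], Proposition 2). *Let $p\in\{1,\infty\}$. A linear controller $\mathbf K$ with magnitude matrix $M$ tolerates $\delta$ if $\rho(\operatorname{diag}(\delta)M)<1$, and does not if $\rho(\operatorname{diag}(\delta)M)>1$. Hence $\nu_p(\mathbf K)$ equals*

$$
\nu(M)=\max_{\gamma\in\mathcal D}\rho(\operatorname{diag}(\gamma)M).
$$

Design constraints, such as locality, are expressed by a family $\mathcal R=(\mathcal R_1,\dots,\mathcal R_n)$ of nonempty sets of admissible responses. Let $\mathcal M$ be the resulting set of magnitude matrices, and define

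$$
\nu_{\rm lin}=\inf_{M\in\mathcal M}\max_{\gamma\in\mathcal D}\rho(\operatorname{diag}(\gamma)M),\qquad
\nu_\star=\sup_{\gamma\in\mathcal D}\inf_{M\in\mathcal M}\rho(\operatorname{diag}(\gamma)M).
$$

The first is the value of linear synthesis. The second is its value when the designer is told the allocation $\gamma$. Using $\gamma\le\mathbf 1$, and then $\gamma=\mathbf 1/n$, we get

$$
\nu_\star\le\nu_{\rm lin}\le\inf_{M\in\mathcal M}\rho(M)\le n\nu_\star. \tag{4}
$$

We call $\mathcal R$ *compact* if each $\mathcal R_j$ is either finite or a bounded polytope of responses that vanish after a horizon $T$. In that case, let

$$
\bar M_{ij}=\sum_s\max_{\phi\in\mathcal R_j}|\phi_{v,i}(s)|,
$$

and let $L>0$ bound all row and column sums of $\bar M$. By Young's inequality, every controller (3) with admissible responses satisfies

$$
V(t)\le\bar M\,W(t-1),\qquad\text{where }W(-1)=0. \tag{5}
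$$

In the same way, $\|x\|_p+\|u\|_p$ is at most a fixed multiple of $\max_j\|w_j\|_p$. For such controllers it therefore suffices to bound $w$.

### A. Illustrative example

A *routing network* is a plant with $x(t+1)=w(t)$ and the following outputs. Some channels are *hubs*. Each hub $h$ has a nonempty set $O(h)$ of channels called its *options*, and these sets are disjoint. Through $|O(h)|-1$ inputs, the controller chooses their outputs freely subject to

$$
\sum_{o\in O(h)}v_o(t)=x_h(t).
$$

Every channel $i$ that is not an option has $v_i(t)=\sum_{j\to i}x_j(t)$, summed over a given set of *fixed arcs*.

A *selection* is a linear controller that sends each $x_h$ entirely to one option. Its magnitude matrix is the adjacency matrix of the selected and fixed arcs. Convex combinations of selections form a compact family with $T=1$, which we call the *splitting family*.

Place $l+1$ hubs on a line. Give each hub one option per neighbor, with a fixed arc to that neighbor, so that $n=3l+1$. Under any linear controller, each hub $h$ has an option with $M_{oh}\ge1/2$. Choose one such option per hub. The end hubs point inward, so two neighboring hubs point at each other. This gives a cycle of four channels with product at least $1/4$. Taking $\gamma$ uniform on it shows that

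$$
\nu_{\rm lin}\ge\tfrac14\cdot4^{-1/4}>\tfrac16 .
$$

Now fix $\gamma$ first. Each channel lies on at most two of the $l$ possible four-cycles, so one of them has mass at most $2/l$. Let all hubs point toward that cycle. It is then the only cycle, and the spectral radius is the geometric mean of $\gamma$ on it. Hence $\nu_\star\le1/(2l)$ and

$$
\nu_{\rm lin}\ge\frac{n-1}{9}\,\nu_\star. \tag{6}
$$

Thus the factor $n$ in (4) has the right order.

## III. HARDNESS OF LINEAR SYNTHESIS

In the example, a linear controller cannot avoid a short cycle. We now show that deciding whether it can is NP-hard.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\nu_{\rm lin}$ within a factor $n^{1-\alpha}$, or outputs a rational realization of a linear controller with $\nu(M)\le n^{1-\alpha}\nu_{\rm lin}$. This holds for routing networks, both with unconstrained responses and with the splitting family and $L=3$.*

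*Proof.* Satisfiability is NP-complete for formulas with at most three literals per clause and at most three clauses per variable [12, problem LO1]. Take such a formula, with $s$ occurrences of literals and no variable repeated in a clause. Let $l=(56s)^{\lceil1/\alpha\rceil}$.

Create one *end hub* for each clause and each variable. For each occurrence of a literal, join its clause to its variable by a path of $l$ interior hubs. We say that an option *points to* the hubs to which it has fixed arcs. The options are as follows.

- An interior hub or a clause hub has one option for each neighbor, pointing to that neighbor.
- A variable hub has one option for each truth value. It points to the neighbors on all paths whose literal is false under that value.

Then $l\le n\le8ls$, and hence $n^{1-\alpha}\le l/7$. All in-degrees and out-degrees are at most three, so the splitting family has $L=3$.

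Suppose that the formula is satisfiable. Let the variable hubs select a satisfying assignment, and let each clause select a true literal. Orient the paths of true literals toward their variables, and all other paths toward their clauses.

Fix $\gamma\in\mathcal D$ and consider the weighted graph of $l\operatorname{diag}(\gamma)M$. At most three walks of length $2l+2$ start at any end hub. Each traverses one path and stops at an end hub. By the inequality of arithmetic and geometric means, each has weight at most

$$
\Big(\frac{l}{2l+2}\Big)^{2l+2}\le\frac1{16}.
$$

Every cycle visits an end hub, so the powers of $l\operatorname{diag}(\gamma)M$ are bounded. Thus $\nu_{\rm lin}\le1/l$ and $n^{1-\alpha}\nu_{\rm lin}\le1/7$.

Conversely, take any linear controller with $\nu(M)\le1/7$. At each hub $h$, choose an option $o$ with $|\phi^h_{v,o}(1)|\ge1/3$. If the chosen options of two neighbors pointed at each other, we would have

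$$
\nu(M)\ge\tfrac14\cdot9^{-1/4}>\tfrac17 .
$$

Hence, on the path chosen by a clause, every interior hub points toward the variable, and the variable does not point back. The literal of that path is therefore true. The options chosen at the variable hubs thus form a satisfying assignment, which can be read from the controller in polynomial time. Both claims follow. ∎

By (4), minimizing $\mu=\rho(M)$ already approximates $\nu_{\rm lin}$ within a factor $n$. This is a spectral radius minimization with independently chosen columns, for which efficient methods exist [13]. In the worst case, efficient linear design can therefore do little better than ignoring sparsity.

## IV. NONLINEAR SYNTHESIS

Let $\mathcal R$ be compact. For a vector of scalings $d>0$, define

$$
f_j(d)=\min_{\phi\in\mathcal R_j}d^\top m(\phi).
$$

Let $\phi^j(d)$ be a minimizer, chosen by a fixed rule, and let $M(d)$ have columns $m(\phi^j(d))$. Then $f(d)=M(d)^\top d$.

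The design parameters are a maximal budget $\beta>0$ and an accuracy $\varepsilon$ such that $1/\varepsilon$ is a positive integer. Set $\theta=1+\varepsilon$, $\kappa=1+1/\varepsilon$, $b=\lceil\theta^2\beta L\rceil$, and

$$
\begin{aligned}
H&=1+2b\min\{(3\kappa)^{2b},\,(\kappa+2b\kappa)^n\}, &
N&=\Big\lceil\frac{\min\{H,\,n\log H\}}{\log\theta}\Big\rceil,\\
J&=1+2b(1+\kappa Hb), & \Theta&=J^{2N+2}.
\end{aligned}\tag{7}
$$

### A. Monotone scalings

We first show that repairing violated small-gain inequalities, in any order, terminates quickly whenever some linear controller has a sufficient margin.

**Proposition 3.** *Let $g\ge0$ satisfy $\mathbf 1^\top g\le\beta$ and $\rho(\operatorname{diag}(g)M^*)\le\theta^{-3}$ for some $M^*\in\mathcal M$. Starting from $d=\mathbf 1$, repeatedly multiply by $\theta$ one or more entries that satisfy*

$$
d_j<\theta g_jf_j(d). \tag{8}
$$

*Then $d\le H\mathbf 1$ throughout, and at most $N$ multiplications occur.*

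*Proof.* Let $Q=\theta^2\operatorname{diag}(g)M^{*\top}$. Its entries sum to at most $b$, and $\rho(Q)\le1/\theta$. Define $d^*=(I-Q)^{-1}\mathbf 1\ge\mathbf 1$. If $d\le d^*$ and (8) holds, then

$$
\theta d_j<\theta^2g_jf_j(d)\le\theta^2g_j(M^{*\top}d^*)_j=d_j^*-1 .
$$

Hence $d\le d^*$ throughout.

It remains to bound $y=d^*-\mathbf 1$, which solves $(I-Q)y=r$ with $r=Q\mathbf 1$. Replace column $i$ of $I-Q$ by $r$. Row $i$ of the resulting matrix has $\ell_1$ norm at most $2r_i$, and each other row $j$ has $\ell_1$ norm at most $1+2r_j$. Cramer's rule and Hadamard's inequality give

$$
y_i\,|\det(I-Q)|\le2r_i\prod_j(1+2r_j)\le2r_i\min\{3^{2b},(1+2b)^n\}.
$$

For $0\le z\le1/\theta$, concavity of $\log(1-z)$ gives $1-z\ge\kappa^{-\theta z}\ge1/\kappa$. By Weyl's inequality, the moduli of the eigenvalues of $Q$ sum to at most its nuclear norm, which is at most $b$. Since $\theta\le2$,

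$$
|\det(I-Q)|\ge\kappa^{-\min\{2b,n\}}.
$$

Therefore $\mathbf 1^\top y\le H-1$. It follows that $d^*\le H\mathbf 1$, and that the number of multiplications is at most $\sum_j\log d_j^*/\log\theta\le N$. ∎

Next, we bound the growth of the signals while no inequality is violated.

**Proposition 4.** *Let $\mathbf 1\le d\le H\mathbf 1$, $g\ge0$, $\mathbf 1^\top g\le\beta$, and $\theta g_jf_j(d)\le d_j$ for all $j$. If $a\ge0$ and $V\ge0$ satisfy*

$$
V\le2La\mathbf 1+M(d)\operatorname{diag}(g)V, \tag{9}
$$

*then $a+g_jV_j\le Ja$ for all $j$.*

*Proof.* Let $z=M(d)\operatorname{diag}(g)V$. Using $f_j(d)\le HL$ and $V\le2La\mathbf 1+z$, we get

$$
d^\top z=\sum_jf_j(d)g_jV_j\le2La\,HL\beta+\frac{d^\top z}{\theta}.
$$

Thus $z_j\le d^\top z\le2La\,\kappa Hb$, and $g_jV_j\le2\beta La(1+\kappa Hb)\le(J-1)a$. ∎

### B. Algorithm for $\nu$-synthesis

The controller knows neither $\delta$ nor $\eta$. In Algorithm 1, each channel therefore tests (8) on its own measured signals, with $\Theta^k$ as a guess of $\eta$. A separate scaling vector $d^k$ is kept for each *level* $k$, so that a guess that is too small does not corrupt the others.

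> **Algorithm 1: Online scaling**
>
> Initialize $d^k=\mathbf 1$ for all integers $k$, storing only the entries that change.
>
> Step $t$ is executed when $x(t+1)$ is measured. In parallel, each channel $j$ with $W_j(t)>0$ does the following.
>
> 1. Find its level $k$, defined by $\Theta^k<W_j(t)\le\Theta^{k+1}$.
> 2. Assign the response $\phi^{j,t}=\phi^j(d^k)$ to the sample $w_j(t)$.
> 3. If $\theta f_j(d^k)\,(W_j(t)-\Theta^k)>d_j^kV_j(t)$ and $\theta d_j^k\le H$, multiply $d^k_j$ by $\theta$, with effect from step $t+1$.
>
> The input $u(t+1)$ is then given by (3).

**Theorem 5.** *Let $E$ have full column rank, let $\mathcal R$ be compact, and let $p\in[1,\infty]$. The controller $\mathbf K$ of Algorithm 1 tolerates, with gain $\Gamma=\Theta^2$, every $\delta$ such that*

$$
\mathbf 1^\top\delta\le\beta\qquad\text{and}\qquad\min_{M\in\mathcal M}\rho(\operatorname{diag}(\delta)M)\le(1+\varepsilon)^{-3}.
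$$

*In particular,*

$$
\nu_p(\mathbf K)\le\max\{(1+\varepsilon)^3\nu_\star,\ 1/\beta\}. \tag{10}
$$

*The gain satisfies both*

$$
\log\Gamma=O\Big(\frac{n^3}{\varepsilon}\log^2\frac{2+\beta L}{\varepsilon}\Big)\qquad\text{and}\qquad\log\Gamma\le(2/\varepsilon)^{O(1+\beta L)}. \tag{11}
$$

*If the data are rational and the sets $\mathcal R_j$ are polytopes given by inequalities, then $\mathbf K$ is constructed in time polynomial in the input length and $1/\varepsilon$. Each channel then solves at most one linear program of polynomial size per step.*

*Proof.* Consider a trajectory satisfying (2). We may assume $\eta>0$, since the case $\eta=0$ follows by letting $\eta\to0$. Let $k$ be the smallest integer with $\Theta^k\ge\eta$, and put $\sigma=\Theta^k$. Call a step *active* if an entry of $d^k$ is multiplied in it.

Suppose that a channel $j$ at level $k$ meets the first condition in line 3. By (2), $0<W_j(t)-\sigma\le\delta_jV_j(t)$, so $d^k_j<\theta\delta_jf_j(d^k)$. This is (8) with $g=\delta$. By Proposition 3, there are at most $N$ active steps, and the condition $\theta d_j^k\le H$ never blocks a multiplication at level $k$.

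Let $a(t)=\max\{\sigma,\max_jW_j(t)\}$, so that $a(-1)=\sigma$. By (2) and (5), every step satisfies

$$
a(t)\le(1+b)\,a(t-1)\le J\,a(t-1). \tag{12}
$$

We claim that a whole run of inactive steps also costs only one factor $J$. More precisely, if the steps $t_0+1,\dots,t$ are inactive and $a(t)\le\Theta\sigma$, then

$$
a(t)\le J\,a(t_0). \tag{13}
$$

During these steps, $d^k$ has a constant value $d$. Set $g_j=(W_j(t)-\sigma)/V_j(t)$ if $W_j(t)>\sigma$, and $g_j=0$ otherwise. Then $g\le\delta$ and

$$
W_j(t)\le\sigma+g_jV_j(t). \tag{14}
$$

A channel with $g_j>0$ is at level $k$ in the inactive step $t$. Hence $\theta g_jf_j(d)\le d_j$ for all $j$.

Now split the samples $w_j(s)$, $s\le t$, into two parts. Those with $s\le t_0$ or $W_j(s)\le\sigma$ form an initial segment of norm at most $a(t_0)$. They contribute at most $\bar M_{ij}a(t_0)$ to $V_i(t)$. The remaining samples are at level $k$, and all receive the same response $\phi^j(d)$. They contribute at most $M(d)_{ij}W_j(t)$. Together with (14), this gives

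$$
V(t)\le La(t_0)\mathbf 1+M(d)\big(\sigma\mathbf 1+\operatorname{diag}(g)V(t)\big),
$$

which implies (9) with $a=a(t_0)$. Proposition 4 and (14) now yield (13).

Suppose that $t$ is the first step with $a(t)>\Theta\sigma$. The earlier steps consist of at most $N$ active steps and at most $N+1$ runs of inactive steps. By (12) and (13), $a(t-1)\le J^{2N+1}\sigma$. Then (12) gives $a(t)\le\Theta\sigma$, a contradiction. Hence $W_j(t)\le\Theta\sigma\le\Theta^2\eta$ for all $j$ and $t$.

Inequality (10) follows because $\min_M\rho(\operatorname{diag}(\delta)M)\le\nu_\star\mathbf 1^\top\delta$. The bounds (11) follow from $\log\Gamma=(4N+4)\log J$ by using, respectively, the second and the first term of each minimum in (7).

Finally, for polytopes, $\bar M$ and $\phi^j(d)$ are obtained by linear programming. The integers in (7) have polynomially many digits. So do the scalings, which are powers of $\theta$ between $1$ and $H$. ∎

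The algorithm never computes $\nu$, $\nu_{\rm lin}$, or $\nu_\star$. Its cost is polynomial in $\log\beta$, so the term $1/\beta$ in (10) can be made exponentially small. Channel $j$ needs only $w_j$, $v_j$, and the scalings of the channels $i$ with $\bar M_{ij}>0$. The adaptation is therefore distributed whenever the responses are localized, and the second bound in (11) does not depend on $n$.

On the satisfiable instances of Theorem 2, taking $\beta=l$ gives $\nu_\infty(\mathbf K)\le(1+\varepsilon)^3/l$, although finding a linear controller with $\nu\le1/7$ is NP-hard. On the example behind (6), Algorithm 1 improves on every linear controller by a factor of order $n$.

### C. Optimality among causal controllers

We next ask whether some other nonlinear controller could do better than $\nu_\star$.

**Theorem 6.** *Let $E$ have full column rank, and let all responses be admissible. Then, with the infimum taken over all causal controllers,*

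$$
\inf_{\mathbf K}\nu_1(\mathbf K)=\sup_{\gamma\in\mathcal D}\inf_{M\in\mathcal M}\rho(\operatorname{diag}(\gamma)M)=\nu_\star .
$$

*Moreover, $\inf_{\mathbf K}\nu_p(\mathbf K)\le\nu_\star$ for every $p\in[1,\infty]$.*

*Proof.* Let $c>\nu_\star$. The relatively open sets $\{\gamma\in\mathcal D:\rho(\operatorname{diag}(\gamma)M)<c\}$, $M\in\mathcal M$, cover $\mathcal D$. A finite subcover gives a finite family of responses whose max-min value is at most $c$. Theorem 5 with $\beta=1/c$ then gives $\nu_p(\mathbf K)\le(1+\varepsilon)^3c$. This proves the upper bound.

For the lower bound, let $p=1$ and suppose that $\mathbf K$ tolerates $\delta$ with gain $\Gamma$. We will find $M\in\mathcal M$ with $\rho(\operatorname{diag}(\delta)M)<1$. Applying this to $\delta=\gamma/c$, for all $\gamma\in\mathcal D$ and $c>\nu_1(\mathbf K)$, gives $\nu_\star\le\nu_1(\mathbf K)$.

Fix a stabilizing gain $F$. Let $S(\xi)$ be the trajectory $(x,u)$ from the state $\xi$ under $u=Fx$ and $w=0$. Define $m(S(\xi))$ as for responses, and note that it tends to zero with $\xi$. Write $\xi(t)=Ax(t)+Bu(t)$, and choose $\zeta>0$ with $2\zeta\delta\le\mathbf 1$.

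We build $w$ from unit impulses at times $t_1<t_2<\cdots$, maintaining (2) with $\eta=3$. After $r-1$ impulses, consider the continuation with $w=0$, and let $W$ and $V$ be its norms over all time. It satisfies (2), so $x$ and $u$ are summable and $\xi(t)\to0$. If $W_j<\delta_jV_j+2$ for some $j$, add an impulse in channel $j$ at a time $t_r$ so late that

$$
W_j+1\le\delta_jV_j(t_r)+3\qquad\text{and}\qquad m(S(\xi(t_r)))\le2^{-r}\zeta\mathbf 1 .
$$

This leaves $x$, $u$, and $v$ unchanged up to time $t_r$, so (2) still holds. Since $W_j$ counts the impulses in channel $j$ and is at most $3\Gamma$, the construction stops. At that point,

$$
W\ge\operatorname{diag}(\delta)V+2\cdot\mathbf 1 .
$$

For impulse $r$, in channel $j$, take the trajectory $(x,u)$ at times $t_r+1,\dots,t_{r+1}$ and append $S(\xi(t_{r+1}))$. For the last impulse, take the whole remaining trajectory instead. In both cases, subtract $S(\xi(t_r))$. The resulting sequence $\phi^{(r)}$ is summable, obeys the unperturbed dynamics, and starts at $x(t_r+1)-\xi(t_r)=Ee_j$. It is thus a response for channel $j$. The time intervals are disjoint, so

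$$
\sum_rm(\phi^{(r)})\le V+2\zeta\mathbf 1 .
$$

Average the responses belonging to each channel, and let $M$ be the magnitude matrix of these averages. By convexity of $m$, we have $MW\le V+2\zeta\mathbf 1$. Hence $\operatorname{diag}(\delta)MW\le W-\mathbf 1$. Since $W>0$, this gives $\rho(\operatorname{diag}(\delta)M)<1$. ∎

For $p=\infty$ we do not claim equality, but we obtain a dimension-free comparison under locality constraints. Let $\mathcal R$ be compact with horizon $T$. We say that $\mathbf K$ *respects* $\mathcal R$ if its input has the form (3) with admissible responses whenever $w$ consists of single-channel impulses more than $T$ steps apart. Its behavior on other signals is arbitrary.

**Proposition 7.** *Suppose that each row of $\bar M$ has at most $q\ge1$ nonzero entries. Then every causal controller that respects $\mathcal R$ satisfies $\nu_\infty(\mathbf K)\ge\nu_\star/(qT)$.*

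*Proof.* Suppose that $\mathbf K$ tolerates $\delta$. Visit the channels cyclically at times $T+1$ apart, and inject $w_j(t)=\delta_jV_j(t)+1$ at each visit to $j$. Then (2) holds with $\eta=1$, so $V(t)$ increases to a finite limit $V$.

In a sufficiently late round, the impulse sizes $y_j$ satisfy $y_j>\delta_jV_j$. Let $M\in\mathcal M$ be formed from the responses used in that round. These do not overlap in time, so $M_{ij}y_j\le TV_i$. Hence

$$
\operatorname{diag}(\delta)My\le qT\operatorname{diag}(\delta)V\le qTy,
$$

and $\rho(\operatorname{diag}(\delta)M)\le qT$. Taking $\delta=\gamma/c$ for all $\gamma\in\mathcal D$ and $c>\nu_\infty(\mathbf K)$ completes the proof. ∎

### D. Rank-deficient $E$

If several uncertain links enter one node, as in the dynamical examples of [3], the state reveals only $Ew(t)$. We keep the definitions of $\mathcal M$ and $\nu_\star$, which now describe linear controllers that also measure past values of $w$. Thus $\nu_\star$ is still at most the value of $\nu$ for every admissible linear state feedback. The following result uses the classical projection argument of [14].

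**Theorem 8.** *Let $E$ be arbitrary, $p=\infty$, $\mathcal R$ compact, and $\theta^3\beta\nu_\star\le1$. Put $N'=n^2/\varepsilon^2$. There is a causal state feedback that tolerates every $\delta$ with $\mathbf 1^\top\delta\le\beta/\theta$, with gain $J^{4N'+5}$. If the sets $\mathcal R_j$ are polytopes, it solves $O(nN)$ linear programs and at most one convex quadratic program per step.*

*Proof.* In this proof, let $\Theta=J^{2N'+2}$ and $\tau=\varepsilon\beta/(\theta n)$. At step $t$, the controller chooses $\tilde w(t)$ with $E\tilde w(t)=Ew(t)$ and applies (3) to $\tilde w$. The formulas for $x$ and $v$, and hence (5), then hold with $\tilde w$ in place of $w$.

Let $\tilde W(t)=\max_{s\le t}\|\tilde w(s)\|_\infty$ and $\tilde W(-1)=0$. Let $\sigma_t$ be the largest integer power of $\Theta$ strictly below $\tilde W(t-1)$, or zero if $\tilde W(t-1)=0$. We say that $g\ge0$ *explains* step $t$ if some $\tilde w$ satisfies

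$$
E\tilde w=Ew(t),\qquad|\tilde w_j|\le g_jV_j(t)+\sigma_t\quad\text{for all }j. \tag{15}
$$

The controller keeps an estimate $\hat\delta\ge0$ with $\mathbf 1^\top\hat\delta\le\beta/\theta$. It is set to zero initially and whenever $\sigma_t$ changes. Let $g=\hat\delta+\tau\mathbf 1$, so that $\mathbf 1^\top g\le\beta$. Running the iteration of Proposition 3 to its end, in a fixed order, gives $d$ with $\theta g_jf_j(d)\le d_j$ for all $j$. The controller uses the responses $\phi^j(d)$ and chooses $\tilde w(t)$ as follows.

- If $g$ explains step $t$, it takes $\tilde w(t)$ from (15).
- Otherwise the step is *active*. It takes $\tilde w(t)$ of least $\infty$-norm. It then replaces $\hat\delta$ by its Euclidean projection onto the polytope of explaining vectors with sum at most $\beta/\theta$, if this polytope is nonempty.

Let $\sigma$ be the smallest integer power of $\Theta$ with $\sigma\ge\eta>0$. While $\sigma_t=\sigma$, the true $\delta$ explains every step. An active step then moves $\hat\delta$ by more than $\tau$, since otherwise $g$ would dominate an explaining vector. It therefore reduces $\|\hat\delta-\delta\|_2^2$ by at least $\tau^2$. Hence at most $N'$ steps with $\sigma_t=\sigma$ are active.

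Let $a(t)=\max\{\sigma,\tilde W(t)\}$, and assume inductively that $a(t-1)\le\Theta\sigma$. Every step up to $t$ satisfies (12). For inactive steps this follows from (15), and for active steps from $\|\tilde w(s)\|_\infty\le\|w(s)\|_\infty$ and (2).

The first step at which $\tilde W$ exceeds $\sigma$ therefore ends with $a\le J\sigma$, and all later steps $s\le t$ have $\sigma_s=\sigma$. On a run $t_0+1,\dots,t_1$ of such steps that are inactive, $g$ and $d$ are constant and $|\tilde w_j(s)|\le\sigma+g_jV_j(t_1)$. As before, $V(t_1)$ satisfies (9) with $a=a(t_0)$, so $a(t_1)\le Ja(t_0)$.

Altogether, $a(t)\le J^{2N'+2}\sigma=\Theta\sigma$, which closes the induction. Finally, (2) gives $W_j(t)\le b\Theta\sigma+\eta\le J\Theta^2\eta$. ∎

## V. AN EXAMPLE WITH LARGE TRANSIENTS

The gain bounds in (11) are exponential in a power of $n$ and doubly exponential in the budget. The following example shows that, apart from the exponents, both forms are necessary.

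**Proposition 9.** *There are routing networks and budgets $\beta$, with $n$ and $\beta$ arbitrarily large, whose splitting families have $L=2$ and $\beta\nu_\star\le1/2$, and for which the following holds for every $p$. If a causal controller tolerates all $\delta$ with $\mathbf 1^\top\delta\le\beta$ with a common gain $\Gamma$, then*

$$
\log_2\Gamma\ge\max\{n^{1/6}/2,\ 2^{\sqrt\beta/8}\}.
$$

*Proof.* Let $r$ be a large multiple of five, and put $l=r^2/5$ and $\beta=8l$. Take a chain of $l$ channels joined by fixed arcs. Its last channel is the root of a binary tree of depth $r$, in which each non-leaf is a hub whose options are its two children. Each leaf has a fixed arc to its copy in a mirror tree. The fixed arcs of the mirror tree lead to its root, which is the first channel of the chain. Then $L=2$ and $n\le2^{r+3}$.

Each selection has exactly one cycle, which has length $l+2r$ and is determined by a leaf. Let $\mathbf 1^\top\delta\le\beta$. The product of $\delta$ over the chain is at most $8^l$. For a uniformly random leaf, the gain on its cycle at depth $i$ of either tree has mean at most $\beta2^{-i}$. By Jensen's inequality for the logarithm, some leaf has cycle product at most

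$$
8^l\beta^{2r}2^{-r(r+1)}=2^{-2l+O(r\log r)}\le2^{-(l+2r)}.
$$

Hence $\beta\nu_\star\le1/2$.

Now fix a causal controller, and inject a unit impulse in the first channel of the chain. Whenever $w_j(t)$ is the only nonzero entry of $w(t)$, some successor $i$ of $j$ has $|v_i(t+1)|\ge|w_j(t)|/2$ if $j$ is a hub, and $|v_i(t+1)|=|w_j(t)|$ otherwise. Set $w_i(t+1)=4v_i(t+1)$ if $i$ is on the chain, and $w_i(t+1)=2^{-r/6}v_i(t+1)$ otherwise. Set all other entries to zero. Each round through the network multiplies the amplitude by at least

$$
4^l\,2^{-r^2/3}\,2^{-r}=2^{r^2/15-r}\ge2 .
$$

Stop after $\lceil2^{r/6}\rceil$ rounds. Let $\delta$ equal $4$ on the chain, $2^{-r/6}$ on the other visited channels, and zero elsewhere. Then $\mathbf 1^\top\delta\le4l+4r\le\beta$, and the trajectory satisfies (2) with $\eta=1$. Thus $\log_2\Gamma\ge2^{r/6}$. The claim follows from $n\le2^{r+3}$ and $\sqrt\beta/8\le r/6$. ∎

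## VI. CONCLUSION

We have shown that linear state-feedback synthesis for $\nu$ is NP-hard to approximate within $n^{1-\alpha}$. For polytopes of finite impulse responses and recoverable uncertainty outputs, a controller that raises its scalings online is constructed in polynomial time and approaches the max-min margin up to a prescribed budget. This margin is at least that of every admissible linear design and can be larger by a factor of order $n$. With unconstrained responses and $\ell_1$ signals, no causal controller exceeds it.

The results concern stability margins under exact state measurement, and operating near the max-min margin can force large transients. The exact optimum over all causal controllers for $\ell_\infty$ signals, and the tradeoff between margin and transient gain, remain open.
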